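# Global Outer-Loop Control of the Double Drone-Bar System with Slackening Cables and Unknown Masses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two drones can position a long load by suspending it from a pair of cables. Zhang, Fang, Liang, Lin and He proved asymptotic stability for the outer loop of this system in a plane, with known masses, assuming that the cables stay in tension and the swing angles stay below $\pi/2$. This paper gives a controller for the spatial outer loop, with the thrust vectors as inputs, that needs none of these hypotheses. The inextensible cables may slacken and tighten with any impacts that do not create energy. The controller uses the cable and bar lengths, bounds on the supported weights, and exact measurements of the two drones. It does not measure the load. From every admissible initial state, the bar converges to any prescribed non-vertical pose, uniformly on compact sets of initial states. The convergence is exponential if the adaptation gain is small. Either a prescribed range for the drone distance or an a priori thrust bound can be enforced. Unwanted equilibria are escaped by vanishing, event-triggered yaw pulses. Contacts between the drones, the cables and the bar are not modeled.

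**Key words:** Cooperative control, Global convergence, Unilateral constraints, Adaptive control, Swing elimination.

## 1 Introduction

Pipes, beams and similar cargo are naturally carried by two drones, one cable being attached to each end. The arrangement is light, but it is underactuated: the bar can be steered, and its swing damped, only through the motion of the drones.

For this system, Zhang et al. [1] designed an energy-based outer loop with a barrier on the horizontal spacing of the drones. Their Theorem 1 gives asymptotic stability of a level bar in a vertical plane. It requires exact masses, and it assumes that along the whole closed-loop motion the cables are in tension and all angles lie in $(-\pi/2,\pi/2)$. They point out that unknown masses would invalidate much of their analysis. Removing these hypotheses raises three difficulties.

1) Slack cables produce impacts, and solutions need not be unique or depend continuously on the initial state.

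2) There are unwanted equilibria, with crossed cables or an upright bar. If the cables are modeled as rigid links, no continuous time-invariant feedback is globally stabilizing [2].

3) If the masses are unknown, an unwanted equilibrium can produce the same drone signals as the target (Section 4).

Other work on this system does not overcome these difficulties together. Pereira and Dimarogonas give a pose-tracking law that uses the load state and taut cables [3], and a PID law whose stability is proved by linearization [4]. Goodman and Colombo [5] obtain exponential tracking with elastic cables under restrictions on the initial error, and leave slackness aside. Lee's adaptive design [6] uses rigid links and the load state. The closest results without measurement of the load pose are those of Tognon et al. [7] and Gabellieri et al. [8]. They use cable-force feedback and model the cables as unilateral springs. Their closed loops retain unwanted equilibria, and [8] shows that parameter errors displace the final pose. The recent scheme [9] estimates load shares from cable tensions and leaves a stability proof for the coupled estimation and tracking loops open. To my knowledge, convergence from every initial state without load measurements has not been proved, even for known masses.

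The contributions are as follows.

1. For the spatial outer loop with slackening cables, every closed-loop motion converges to the target. No exceptional set of initial states is excluded, and the convergence is uniform on compact sets.
2. The masses, the center of mass and the inertia of the bar are unknown, apart from bounds on two weights. Neither the load nor the cable forces are measured.
3. For a small adaptation gain the convergence is exponential, even with perfectly elastic impacts.

Several ingredients are borrowed. The energy function and the use of a barrier follow [1]. Learning gravity compensation between successive steady states is due to De Luca and Panzieri [10]. The optimality certificate in Lemma 1 is Connelly's stress-matrix argument [11], related to the rank-deficiency criterion of [12]. Perturbing a descent process when it stalls is used, with random perturbations, in [13], and switching is an established way around topological obstructions [14]. What is new is a deterministic pulse and trigger that are proved to escape every unwanted equilibrium of the unknown, nonsmooth plant from drone measurements alone.

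Section 2 sets up the model. Section 3 presents the controller and the main theorem. Section 4 gives two examples, and Section 5 concludes. The lemmas are proved in the appendices.

## 2 System Model Development

Let $\xi_1,\xi_2\in\mathbb R^3$ be the drone positions and $\xi_3,\xi_4$ the ends of the bar, with $\xi_i=(x_i,y_i,z_i)$ and $q=(\xi_1,\dots,\xi_4)$. The unit vectors $\nu_x,\nu_z$ point along the $x$-axis and upward. Put
$$r_0=\xi_1-\xi_2,\quad r_1=\xi_1-\xi_3,\quad r_2=\xi_2-\xi_4,\quad r_3=\xi_3-\xi_4 .$$
The massless cables and the bar impose
$$|r_1|\le l_1,\qquad |r_2|\le l_2,\qquad |r_3|=a. \tag{1}$$
Write $l=\max(l_1,l_2)$. The drones have masses $m_1,m_2$. The bar has mass $m_3=\mu_1+\mu_2$ with $\mu_1,\mu_2>0$, center of mass $\xi_c=(\mu_1\xi_3+\mu_2\xi_4)/m_3$, and transverse moment of inertia $J>0$. (The inertia matrix in [1] neglects $J$.) The kinetic energy is
$$K=\tfrac12\big(m_1|\dot\xi_1|^2+m_2|\dot\xi_2|^2+m_3|\dot\xi_c|^2+Ja^{-2}|\dot r_3|^2\big)=\tfrac12\dot q^TM\dot q .$$
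Here $4\times4$ matrices act on each Cartesian component. The matrix $M=\operatorname{diag}(m_1,m_2,M_b)$ is positive definite, with row sums $m_1,m_2,\mu_1,\mu_2$. Let $\Pi=\operatorname{diag}(1,1,0,0)$, and define symmetric matrices $L_j$ by $q^TL_jq=|r_j|^2$.

As in [1], the outer-loop inputs are the thrust vectors $u_1,u_2$. Impacts are described by measures [15]. A *motion* is a locally Lipschitz curve satisfying (1), whose velocity is right-continuous and of locally bounded variation, such that
$$M\,d\dot q+\sum_{j=1}^3L_jq\,d\tau_j=\big(u_1-m_1g\nu_z,\ u_2-m_2g\nu_z,\ -\mu_1g\nu_z,\ -\mu_2g\nu_z\big)dt, \tag{2}$$
$$d\big[K+g(m_1z_1+m_2z_2+\mu_1z_3+\mu_2z_4)\big]\le(u_1\cdot\dot\xi_1+u_2\cdot\dot\xi_2)\,dt. \tag{3}$$
For $i=1,2$, the measure $\tau_i$ is nonnegative and carried by the times when $|r_i|=l_i$. The measure $\tau_3$ is signed. Inequality (3) admits every impact law that does not create energy, and impacts may accumulate.

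The target $q_d$ is any non-vertical pose $\xi_{3d},\xi_{4d}$ of the bar, with the drones directly above its ends:
$$\xi_{1d}=\xi_{3d}+l_1\nu_z,\qquad \xi_{2d}=\xi_{4d}+l_2\nu_z .$$
Choose axes so that $q_d$ lies in the plane $x=0$. Then $y_{1d}\ne y_{2d}$. The target of [1] is the level case with $l_1=l_2$.

**Assumption 1.** The weights $w_i=(m_i+\mu_i)g$, $i=1,2$, lie in a known interval $(w_-,w_+)$ with $0\le w_-<w_+<\infty$.

## 3 Control Development

### 3.1 Outer Loop Controller Design

Define
$$e_i=\xi_i-\xi_{id},\qquad \bar e=\tfrac12(e_1+e_2),\qquad e_z=(z_1-z_{1d},\,z_2-z_{2d}),$$
and let $\operatorname{sat}_\kappa$ be the projection onto the ball of radius $\kappa$. With $d_0=|\xi_{1d}-\xi_{2d}|$, choose $0<d_-<d_0<d_+$ and $\sigma\ge0$, and set
$$B(s)=\frac{\sigma(s-d_0^2)^2}{(s-d_-^2)(d_+^2-s)},\qquad d_-^2<s<d_+^2 .$$
Partial fractions show that $B$ is convex. For $\sigma=0$, take $B\equiv0$ on $\mathbb R$. Below, $B$ and $B'$ are evaluated at $|r_0|^2$. The inputs are
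$$u_i=-\operatorname{sat}_{\kappa_1}(k_p\bar e)-k_p(e_i-\bar e)-\operatorname{sat}_{\kappa_2}(k_d\dot\xi_i)+\hat w_i\nu_z+(-1)^i\big(2B'r_0+\varepsilon\nu_x\big). \tag{4}$$
The weight estimate $\hat w\in[w_-,w_+]^2$ obeys
$$\dot{\hat w}=\operatorname{Proj}(-\gamma e_z),\qquad \gamma=\min\Big\{k_I,\ \frac{b}{|e_z|+|e_z|^2}\Big\}. \tag{5}$$
Here $\operatorname{Proj}$ cancels any component that would leave the box, and $\gamma=k_I$ if $e_z=0$.

The signals $\varepsilon$ and $b$ are generated in stages. Let $\eta_k=\eta/k!$ and $t_0=0$. On stage $k$, that is, for $t_k\le t<t_{k+1}$,
$$\varepsilon(t)=\begin{cases}\eta_k,&t<t_k+T,\\0,&t\ge t_k+T,\end{cases}\qquad b(t)=\frac{b_0}{(k+1)(1+t-t_k)^2}. \tag{6}$$
A stage ends once both drones have been almost still, and close to the target plane, for a time $T$:
$$\Theta(t)=\max_{i=1,2}\ \max_{t-T\le t'\le t}\big(|\xi_i(t')-\xi_i(t)|+|x_i(t')|\big),$$
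$$t_{k+1}=\inf\{t\ge t_k+2T:\ \Theta(t)\le\eta_{k+2}\}. \tag{7}$$
The gains $k_p,k_d,k_I,\kappa_2,\eta,b_0$ are arbitrary positive numbers, and
$$\kappa_1>w_+-w_-,\qquad T>4\sqrt{l/g}. \tag{8}$$

**Remark 1.** The term with $\varepsilon$ is a couple about the vertical axis. The threshold that launches pulse $k$ is $\eta_{k+1}=o(\eta_k)$. Hence the residual sideways motion is eventually too small to cancel the pulse.

**Remark 2.** The estimate can move by at most $b_0/(k+1)$ in stage $k$. These allowances tend to zero, so adaptation cannot undo an escape. Their sum diverges, so any initial error can be corrected.

**Remark 3.** The drones share their positions and a clock. Events are at least $2T$ apart.

### 3.2 Stability Analysis

An initial state is *admissible* if it satisfies (1), $r_3\cdot\dot r_3=0$, $r_i\cdot\dot r_i\le0$ for each taut cable, and $\hat w\in[w_-,w_+]^2$. If $\sigma>0$, it must also satisfy $d_-<|r_0|<d_+$. Put
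$$\tilde w=\hat w-w,\qquad \mathcal N=|q-q_d|+|\dot q|+|\tilde w| .$$

**Theorem 1.** *Let Assumption 1 and (8) hold. From every admissible initial state, the closed loop (1)–(7) has a motion on $[0,\infty)$. All such motions have the following properties.*

*(a) If $\sigma>0$, the inputs are bounded along each motion, and $|r_0|$ stays in a compact subset of $(d_-,d_+)$. If $\sigma=0$, then*
$$|u_i-\hat w_i\nu_z|\le\kappa:=\kappa_1+\kappa_2+\eta+k_p(a+l_1+l_2).$$

*(b) $\mathcal N(t)\to0$, uniformly over all motions that start in a compact set of admissible states.*

*(c) There is $k^*>0$, depending on the plant, the target, $k_p$, $k_d$ and $B$, such that for $k_I<k^*$,*
$$\mathcal N(t)\le Ce^{-\lambda_0t}.$$
*The rate $\lambda_0>0$ is the same for all motions, and $C$ is uniform on compact sets of admissible states. Moreover, $\sup_t\mathcal N(t)\to0$ as $\mathcal N(0)+\eta\to0$.*

If $\sigma=0$ and $\kappa<w_-$, which can be arranged when $w_+<2w_-$, each thrust stays within the angle $\arcsin(\kappa/w_-)$ of the upward vertical. The tilt restriction assumed in [1] then becomes a conclusion.

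**Proof.** Existence is shown in Appendix D. The bound for $\sigma=0$ follows from (4) and $|e_i-\bar e|\le a+l_1+l_2$. For the remaining claims, define
$$U=\frac{k_p}2\sum_{i=1}^2|e_i-\bar e|^2+2\int_0^{|\bar e|}\min\{k_ps,\kappa_1\}\,ds,$$
$$P(q,\tilde w)=U+B+\sum_{i=1}^2\mu_ig(l_i-\nu_z\cdot r_i)-\tilde w\cdot e_z,$$
$$\psi(\tilde w)=-\min_qP(q,\tilde w),\qquad V=K+P+\psi\ge0 .$$
The minimum is over (1) and the domain of $B$. The letters $c,C$ denote positive constants that may change from line to line.

Since $e_1-e_2$ is bounded and $|\tilde w_i|<w_+-w_-<\kappa_1$, the minimizers lie in a fixed compact set. Hence $\psi$ is Lipschitz, and
$$V\ge K+B+c|\bar e|-C. \tag{9}$$
The function $P(\cdot,0)$ is nonnegative and vanishes only at $q_d$. Also,
$$\psi(\tilde w)\ge c|\tilde w|^2. \tag{10}$$
To see this, keep the cables vertical and taut, raise the ends of the bar by $s\tilde w_1$ and $s\tilde w_2$, and adjust $y_4$ to preserve its length. The adjustment is smooth because the target is not vertical. Then $P\le(Cs^2-s)|\tilde w|^2$, and a small fixed $s$ gives (10).

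Let $D=\sum_{i=1}^2\dot\xi_i\cdot\operatorname{sat}_{\kappa_2}(k_d\dot\xi_i)$. From (3) and (4),
$$dV\le\big[-D+\varepsilon(\dot x_2-\dot x_1)-\dot{\hat w}\cdot e_z+\tfrac{d}{dt}\psi\big]dt\le\big[-D+C(1+|e_z|)|\dot{\hat w}|+C\varepsilon\sqrt V\big]dt. \tag{11}$$
By (5), $(1+|e_z|)|\dot{\hat w}|\le b$.

Fix $R$ and consider all motions with $V(0)\le R$. Constants may now depend on $R$, and the terms of a sequence may be taken from different motions. This convention yields the uniformity in the theorem. Since $\int_0^\infty\varepsilon\,dt<\infty$, Gronwall's inequality gives, for $t_k\le t'\le t\le t_{k+1}$,
$$V(t)\le C\log(k+3),\qquad V(t)+\int_{t'}^tD\le V(t')+\frac C{k+1}. \tag{12}$$

An *equilibrium* is a constant solution of (1), (2) and (4), with $\hat w$ frozen in the box, $\varepsilon=0$, and $d\tau_j=s_j\,dt$ for constants $s_j$. At an equilibrium put
$$s_0=2B',\qquad S=k_p\Pi+\sum_{j=0}^3s_jL_j,\qquad H(\lambda)=\lambda^2M+\lambda k_d\Pi+S .$$

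**Lemma 1.** *At every equilibrium:*

*(i) $k_p|\bar e|<\kappa_1$, and all four points lie in the plane $x=0$.*

*(ii) $H(\lambda)$ is nonsingular for $\operatorname{Re}\lambda=0$. For every $\lambda\in\mathbb C$, the equations $H(\lambda)p=0$ and $\Pi p=0$ imply $p=0$.*

*(iii) If the configuration does not minimize $P(\cdot,\tilde w)$, there are $\lambda>0$ and $p\in\mathbb R^4$ with $H(\lambda)p=0$ and $p_1\ne p_2$.*

The next lemma replaces the invariance principle. A *window* is a time interval of length $T$, shifted to $[0,T]$. Given numbers $R_n\ge2$, call a sequence *tame* if it is $O(R_n^N)$ for some $N$, and *negligible* if it is $o(R_n^{-N})$ for every $N$. For constant $R_n$, these words mean bounded and tending to zero.

**Lemma 2.** *Consider a sequence of windows with $V\le R_n$ on the $n$th. Suppose that the oscillations of $\xi_1,\xi_2$, the total variation of $\hat w$, and $\sup\varepsilon$ are negligible. Then, along a subsequence:*

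- *$(q,\hat w)$ converges uniformly to an equilibrium, and $d\tau_j\to s_j\,dt$ as distributions on $(0,T)$;*
- *uniformly on compact subsets of $(0,T]$, $\dot q\to0$ and $V$ tends to its value at that equilibrium.*

*The total variations of the $\tau_j$ are tame.*

**Step 1: Every stage ends, and $V$ is bounded.** Fix $k$, and suppose that the lengths of stage $k$ are infinite or unbounded. By (12), $V$ and $\int D$ are bounded on this stage, and so is the variation of $\hat w$. Hence there are windows in $[t_k+T,t_{k+1})$ on which $\int D$ and the variation of $\hat w$ tend to zero. For bounded $V$ we have $D\ge c(|\dot\xi_1|^2+|\dot\xi_2|^2)$, so Lemma 2 applies. By Lemma 1(i), $\Theta\to0$ at the right ends of a subsequence of these windows. This contradicts (7). Thus each $t_k$ is bounded in terms of $k$ and $R$.

Suppose next that $V(t_k)\to\infty$ along a sequence. By (12), $k\to\infty$. On $[t_k-T,t_k]$ the drones oscillate by at most $2\eta_{k+1}$, the variation of $\hat w$ is at most $b_0/k$, and $\varepsilon=0$ before the right end. These quantities are negligible with respect to $R_n=C\log(k+3)$. By Lemma 2, a subsequence of $V(t_k)$ has a finite limit, a contradiction. So $V\le C$ at all times, and (a) follows from (9).

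**Step 2: The pulses force the energy down.** We show that for every $\alpha>0$ there are $\Delta>0$ and $k_0$ such that
$$k\ge k_0,\quad V(t_k)\ge\alpha\quad\Longrightarrow\quad V(t_{k+1})\le V(t_k)-\Delta. \tag{13}$$
Otherwise there is a sequence with $k\to\infty$, $V(t_k)\ge\alpha$ and $V(t_{k+1})\ge V(t_k)-o(1)$. By (12), $\int_{t_k}^{t_{k+1}}D\to0$. Together with (7), this shows that every sequence of windows in $[t_k-T,t_{k+1}]$ satisfies the hypotheses of Lemma 2 with constant $R_n$.

Let $X=(x_1,x_2,x_3,x_4)$ and $\beta=(-1,1,0,0)$. Where the saturations are inactive, the $x$-component of (2) is exactly
$$M\,d\dot X+\big[k_d\Pi\dot X+(k_p\Pi+2B'L_0)X\big]dt+\sum_{j=1}^3L_jX\,d\tau_j=\varepsilon\beta\,dt. \tag{14}$$
Put
$$I_k=[t_k-T/2,\ t_{k+1}],\qquad \Lambda_k=\max\{\eta_k,\ \max_{I_k}|X|\}.$$
Pass to a subsequence with $\eta_k/\Lambda_k\to\theta\in[0,1]$. If $\theta=0$, let $t_k^*\in I_k$ be a time at which $|X|=\Lambda_k$. If $\theta>0$, let $t_k^*=t_k$. We may assume that the intervals $I_k-t_k^*$ converge to a closed interval $I$, possibly unbounded.

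Apply Lemma 2 on overlapping windows and take a diagonal subsequence. The shifted motions converge locally to a single equilibrium. By Lemmas 1(i) and 2, equation (14) holds on each bounded part of $I_k-t_k^*$ for large $k$.

The functions $Z_k=X(t_k^*+\cdot)/\Lambda_k$ satisfy $|Z_k|\le1$. On each window, $M\dot Z_k+k_d\Pi Z_k$ has bounded mean, and by (14) it has bounded variation. So the $Z_k$ are locally equi-Lipschitz, up to the ends of their intervals. A subsequence converges locally uniformly to a function $Z$ with $|Z|\le1$. The measures $\tau_j$ are locally bounded and converge weakly, so
$$M\ddot Z+k_d\Pi\dot Z+SZ=\theta\,\mathbf 1_{[0,T]}\,\beta\quad\text{on }I. \tag{15}$$

By (7), $|x_1|,|x_2|\le\eta_{k+1}=o(\Lambda_k)$ on the first and last subintervals of length $T/2$ of $I_k$, and no pulse acts there. Thus $\Pi Z=0$ near each finite end of $I$. The second part of Lemma 1(ii) is the Hautus observability test for (15). Hence **$Z$ vanishes identically near each finite end of $I$.**

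Suppose $\theta=0$. Then (15) is homogeneous and $|Z(0)|=1$. If $I$ has a finite end, then $Z\equiv0$. If $I=\mathbb R$, then $Z$ is a bounded solution of a linear system without imaginary eigenvalues, so again $Z\equiv0$. Both cases are contradictory.

Suppose $\theta>0$. Then $Z=0$ on $[-T/2,0]$. By Lemma 2, the limiting equilibrium has $V\ge\alpha$, so it does not minimize $P$. Take $\lambda,p$ from Lemma 1(iii), and set
$$\ell=p^T\big(M\dot Z+(\lambda M+k_d\Pi)Z\big).$$
Since $H(\lambda)$ is symmetric, (15) gives
$$\dot\ell=\lambda\ell+\theta(p_2-p_1)\mathbf 1_{[0,T]},\qquad \ell(0)=0 .$$
So $\ell$ is a nonzero multiple of $e^{\lambda t}$ for $t\ge T$. If $I$ has a finite right end, this contradicts the vanishing of $Z$ there. Otherwise it contradicts the boundedness of $Z$, which by (15) also bounds $\dot Z$. This proves (13).

**Step 3: Convergence.** For large $k$, (12) gives $V(t_{k+1})\le V(t_k)+\alpha$. With (13) and $V\le C$, it follows that $V(t_k)\le2\alpha$ after a uniformly bounded number of stages. By (12) and Step 1, $V(t)\to0$ uniformly.

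The definition of $V$ and (10) give
$$\tilde w\cdot e_z=K+P(q,0)+\psi(\tilde w)-V\ge c|\tilde w|^2-V. \tag{16}$$
Since $w$ lies in the box, the projection can only decrease $\tilde w\cdot\dot{\hat w}$. Hence
$$\frac d{dt}\,\frac12|\tilde w|^2\le-\gamma\big(c|\tilde w|^2-V\big). \tag{17}$$
As $e_z$ is bounded, $\gamma\ge cb$, so the integral of $\gamma$ over stage $k$ is at least $c/(k+1)$. The sum of these bounds diverges, and (17) gives $\tilde w\to0$ uniformly. The identity in (16) then yields $K+P(q,0)\to0$, which proves (b).

**Step 4: Exponential rate.**

**Lemma 3.** *Where $V+|\tilde w|^2$ is sufficiently small, $\mathcal N\le C(\sqrt V+|\tilde w|)$, and there is a function $W(q,\dot q,\tilde w)$ with $cV\le W\le CV$ and*
$$dW\le\big[-cV+C(|\dot{\hat w}|+\varepsilon)\sqrt V\big]dt .$$
*The constants $c,C$ depend only on the plant, the target, $k_p$, $k_d$ and $B$.*

Let $Y=W+\frac12|\tilde w|^2$. In this region $|\dot{\hat w}|\le C\gamma(\sqrt V+|\tilde w|)$. By (17) and Young's inequality,
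$$dY\le\big[-(c-C\gamma)V-c\gamma|\tilde w|^2+C\varepsilon\sqrt V\big]dt .$$
Thus there is $k^*>0$ such that, for $k_I<k^*$,
$$d\sqrt Y\le\big[-c\gamma\sqrt Y+C\varepsilon\big]dt .$$
In particular, $\sqrt{Y(t)}\le\sqrt{Y(0)}+C\eta$ when the right side is small, and the motion then stays in the region. This proves the last assertion of (c).

Since $|e_z|\le C\sqrt Y$, (5) gives $\gamma\sqrt Y\ge c\min\{\sqrt Y,b\}$. By Step 3, from a uniformly bounded stage onward, $\sqrt Y$ is majorized by a solution of
$$\dot v=-c_0\min\{v,b\}+C\varepsilon, \tag{18}$$
where $c_0>0$ is independent of $R$. Write $v_k=v(t_k)$. Pulse $k$ adds at most $C\eta_k$ to the unforced solution, and $b\ge c/(k+1)$ on $[t_k,t_k+T]$. So, for some $c_1\in(0,1)$,
$$v_{k+1}\le v_k-c_1\min\{v_k,1/(k+1)\}+C\eta_k .$$
The harmonic series diverges, so $v_k\le1/(k+1)$ at some large, uniformly bounded index. This inequality then persists, and $v_k$ decays geometrically. Hence $(k+1)(v_k+\eta_k)\to0$.

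On stage $k$, the solution of $\dot v=-c_0v+C\varepsilon$ that starts at $v_k$ is at most $C(v_k+\eta_k)e^{-c_0(t-t_k)}$. For all $k$ beyond a uniform index $k_1$, this is below $b(t)$. So (18) is linear from then on, and
$$\mathcal N(t)\le CE_ke^{-c_0t}\quad\text{on }[t_k,t_{k+1}],\qquad E_k=\sum_{j\le k}\eta_je^{c_0t_j}.$$

It remains to show that the pulses decay exponentially in time. Either $t_{k+1}=t_k+2T$, or by continuity
$$\eta_{k+2}=\Theta(t_{k+1})\le CE_ke^{-c_0t_{k+1}} .$$
In both cases $E_{k+1}\le C(k+2)E_k$. Therefore
$$e^{c_0t_k}\le E_k/\eta_k\le C^k(k+1)!\,k!\le C'(k!)^3 .$$
It follows that $\varepsilon(t)\le Ce^{-c_0t/3}$. The linear equation for $v$ now gives (c) with $\lambda_0=c_0/3$. ∎

## 4 Analytical Examples

No experiments are reported. The following examples show why a different controller was needed.

### 4.1 Crossed Cables under the Controller of [1]

Use the experimental values of [1]: $m_3=0.3$, $a=1.2$, $l_1=l_2=0.9$, horizontal gain $k_p=5.2$, barrier gain $4$ and $\rho=2$. Place the drones symmetrically at the target height. Let the bar be level and reversed, with both cables at angle $\vartheta$ to the vertical. The spacing error is $e_y=2a-2l\sin\vartheta$, and this state is an equilibrium of their closed loop when
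$$\frac{m_3g}2\tan\vartheta=\frac{k_pe_y}2+\frac{4\rho e_y}{(\rho-e_y^2)^2}.$$
At $\sin\vartheta=0.9$ the two sides are about $3.0$ and $5.2$. At $\sin\vartheta=0.99$ they are about $10.3$ and $3.5$. So there is a root in between, with $e_y^2<\rho$ and both cables in tension. The angle hypothesis of [1] therefore cannot simply be deleted from their theorem.

### 4.2 The Drones Must Move Even at the Target

Let $l_1=l_2\ge a$, and take a level target. Consider two plants with the same bar. Plant I has drone masses $(m_1,m_2)$, and plant II has $(m_1-\mu_1,m_2+\mu_1)$. If plant I satisfies Assumption 1 and the bar is light enough, so does plant II.

Put the drones of plant I at their targets, with cable 2 vertical and taut and the bar standing upright on it. This respects (1), because $|r_1|^2=a^2+(l-a)^2\le l^2$. The state is at rest under
$$u_1=m_1g\nu_z,\qquad u_2=(m_2+m_3)g\nu_z .$$
These are exactly the inputs that hold plant II at its target.

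Now take any deterministic causal controller that measures only the drones, with a given initial internal state. If it holds plant II at rest at the target, it also holds plant I upright forever. So no such controller achieves both exact invariance of the target and global convergence. This is why the stability statement in Theorem 1(c) involves $\eta$.

## 5 Conclusion

For the spatial outer loop of the double drone-bar system, a saturated adaptive law with vanishing yaw pulses brings every motion from an admissible state to the desired pose. It needs no load measurement, no exact masses, and no assumption on tension or swing angles. The convergence is exponential for a small adaptation gain.

The result has limits. Attitude dynamics and contacts between the bodies or cables are not included. The trigger relies on exact measurements, and the bar must be free to leave the target plane. Robustness to noise and the coupling with an attitude loop remain open.

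## Appendix A. Proof of Lemma 1

Adding the four rows of (2) gives $2\operatorname{sat}_{\kappa_1}(k_p\bar e)=(\tilde w_1+\tilde w_2)\nu_z$. By (8), $k_p|\bar e|<\kappa_1$. The horizontal equilibrium equations are therefore
$$S(x_1,\dots,x_4)^T=0,\qquad S(y_1,\dots,y_4)^T=k_p(y_{1d},y_{2d},0,0)^T. \tag{A.1}$$
If $H(\lambda)p=0$, adding its rows gives
$$\lambda^2(m_1p_1+m_2p_2+\mu_1p_3+\mu_2p_4)+(\lambda k_d+k_p)(p_1+p_2)=0. \tag{A.2}$$

*Observability.* Let $H(\lambda)p=0$ and $p_1=p_2=0$. The first two rows give $s_1p_3=s_2p_4=0$, which settles the case $s_1,s_2>0$. The bar has weight, so $s_1$ and $s_2$ do not both vanish. By symmetry, suppose $s_1=0<s_2$. Then $p_4=0$, and the balance at $\xi_3$ reads $s_3r_3=-\mu_1g\nu_z$, so $s_3\ne0$. The third row and (A.2) give
$$(\lambda^2M_{33}+s_3)p_3=0,\qquad \lambda^2\mu_1p_3=0 .$$
Hence $p_3=0$.

*Imaginary axis.* If $Sp=0$, then (A.2) gives $p_1+p_2=0$, and (A.1) gives $p_1y_{1d}+p_2y_{2d}=0$. Since $y_{1d}\ne y_{2d}$, we get $\Pi p=0$, and so $p=0$. Thus $S$ is nonsingular, and (A.1) proves (i). If $H(\mathrm i\omega)p=0$ with real $\omega\ne0$, the imaginary part of $p^*H(\mathrm i\omega)p$ gives $\Pi p=0$, so $p=0$. This proves (ii).

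*Unwanted equilibria.* Denote the equilibrium by $q^\circ$, and suppose first that $S$ is positive definite. Let $P_\infty$ be $P$ with $\kappa_1=\infty$. The quadratic function
$$\mathcal L=P_\infty-B+\frac12\sum_{j=0}^3s_j|r_j|^2$$
has Hessian $S$ and is stationary at $q^\circ$, so $\mathcal L(q)\ge\mathcal L(q^\circ)$. For feasible $q$,
$$P_\infty(q)-P_\infty(q^\circ)\ge\Big[B(|r_0|^2)-B(|r_0^\circ|^2)-\frac{s_0}2\big(|r_0|^2-|r_0^\circ|^2\big)\Big]+\sum_{i=1}^2\frac{s_i}2\big(|r_i^\circ|^2-|r_i|^2\big).$$
The bracket is nonnegative by convexity. The sum is nonnegative because $s_i>0$ forces $|r_i^\circ|=l_i$. So $q^\circ$ minimizes $P_\infty$.

Each of $P$ and $P_\infty$ is a convex function of the free variable $\bar e$, stationary at $q^\circ$, plus one and the same function of the relative positions. Hence $q^\circ$ also minimizes $P$.

At a non-minimizer, $S$ therefore has a negative eigenvalue. The least eigenvalue of $H(\lambda)$ is negative at $\lambda=0$ and positive for large $\lambda$. So $H(\lambda)p=0$ for some $\lambda>0$ and real $p\ne0$. If $p_1=p_2$, then by (ii) we may scale both to $1$. The first two rows become
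$$s_i(p_{i+2}-1)=\lambda^2m_i+\lambda k_d+k_p>0,\qquad i=1,2 .$$
Since $s_i\ge0$, this forces $p_3,p_4>1$, contradicting (A.2). ∎

## Appendix B. Proof of Lemma 2

*Reactions.* By (9), the quantities $q$, $\dot q$, $B$, $B'$, $B''$ and $u_i$ are tame. Multiply row $i\in\{1,2\}$ of (2) by $r_i$ and integrate:
$$l_i^2\,\tau_i((0,T])=-\big[m_i\dot\xi_i\cdot r_i\big]_0^T+\int_0^T\big(m_i\dot\xi_i\cdot\dot r_i+(u_i-m_ig\nu_z)\cdot r_i\big)dt. \tag{B.1}$$
So $\tau_1,\tau_2$ have tame mass. Next, solve rows 3 and 4 for $d\dot\xi_3,d\dot\xi_4$, and insert the result into $r_3\cdot d\dot r_3=-|\dot r_3|^2dt$. The coefficient of $d\tau_3$ is the nonzero constant $-a^2(1,-1)M_b^{-1}(1,-1)^T$. Hence $\tau_3$ and $\dot q$ have tame total variation.

Integration by parts gives
$$\int_0^T|\dot\xi_i|^2dt\le\sup|\xi_i-\xi_i(0)|\,\big(\sup|\dot\xi_i|+\operatorname{Var}\dot\xi_i\big). \tag{B.2}$$
So $\dot\xi_1,\dot\xi_2$ are negligible in $L^2$. Let $F_i$ be the value at $t=0$ of $u_i-m_ig\nu_z$ with the damping and pulse terms omitted. Then $u_i-m_ig\nu_z-F_i$ is negligible in $L^1$.

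*A loaded cable is nearly fixed.* Let $\phi$ be a vector function that vanishes at $0$ and $T$ and has tame Lipschitz constant. Row $i$ of (2) gives
$$\int\phi\cdot r_i\,d\tau_i=\int\phi\cdot F_i\,dt+\text{negligible}.$$
Suppose $|F_i|\ge c>0$. Put $\nu_i=F_i/|F_i|$ and $\varphi_0=t(T-t)$. Taking $\phi=\varphi_0\nu_i$ and then $\phi=\varphi_0r_i$, we obtain, up to negligible terms,
$$l_i|F_i|\int\varphi_0\,dt\le l_i^2\int\varphi_0\,d\tau_i=|F_i|\int\varphi_0\,\nu_i\cdot r_i\,dt .$$
Since $|r_i-l_i\nu_i|^2\le2l_i(l_i-\nu_i\cdot r_i)$, the integral $\int\varphi_0|r_i-l_i\nu_i|^2dt$ is negligible. As $r_i$ has tame Lipschitz constant,
$$\sup|r_i-l_i\nu_i|\ \text{ is negligible.} \tag{B.3}$$

*The bar is nearly fixed.* Add the rows of (2) and integrate twice. Up to a uniformly negligible term,
$$\xi_c(t)=\Gamma_0+\Gamma_1t+\Gamma_2t^2,\qquad 2m_3\Gamma_2=F_1+F_2-m_3g\nu_z .$$
By (1), $\xi_c$ is within distance $l$ of $(\mu_1\xi_1+\mu_2\xi_2)/m_3$. The second difference at $0,T/2,T$ therefore gives $|2\Gamma_2|\le16l/T^2+o(1)$. By (8), $16l/T^2<g$, so $F_1+F_2$ is bounded away from zero.

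Along a subsequence, one of the forces is then bounded away from zero. By symmetry let it be $F_2$. By (B.3), $\xi_4$ has negligible oscillation. Since $|\xi_c-\xi_4|=\mu_1a/m_3$, the polynomial
$$|\Gamma_0-\xi_4(0)+\Gamma_1t+\Gamma_2t^2|^2$$
is constant on $[0,T]$ up to a negligible error. Its coefficient of $t^4$ shows that $\Gamma_2$ is negligible, and its coefficient of $t^2$ then shows the same for $\Gamma_1$. So $\xi_c$, and with it $\xi_3$, has negligible oscillation. By (B.2), $\dot q$ is negligible in $L^2$.

Testing (2) with a fixed $\varphi\in C_c^\infty(0,T)$ now gives
$$\sum_{j=1}^3L_jq(0)\int\varphi\,d\tau_j=(F_1,F_2,-\mu_1g\nu_z,-\mu_2g\nu_z)\int\varphi\,dt+\text{negligible}. \tag{B.4}$$

*Compactness.* At $t=0$,
$$-2\operatorname{sat}_{\kappa_1}(k_p\bar e)+(\tilde w_1+\tilde w_2)\nu_z=2m_3\Gamma_2\to0 .$$
By (8), $\bar e$ is bounded, and hence so is $q$.

If $\sigma>0$, we must also bound $B'$. Take $\int\varphi\,dt=1$ and put $f=r_3(0)\int\varphi\,d\tau_3$. By (B.4), up to negligible terms,
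$$F_1=\mu_1g\nu_z+f,\qquad F_2=\mu_2g\nu_z-f .$$
Suppose $|f|\to\infty$ along a subsequence. Since $f$ is tame, negligible terms are $O(1/|f|)$. From (B.3) and $r_0=r_1+r_3-r_2$,
$$|r_0|^2=(l_1+l_2\pm a)^2+O(1/|f|).$$
On the other hand, $F_1+2B'r_0$ is bounded, so $|B'|$ is of exact order $|f|$. The poles of $B$ are simple, so the distance from $|r_0|^2$ to a pole is of exact order $|f|^{-1/2}$. Fix the sign and the pole along a subsequence. The two estimates force the pole to equal $(l_1+l_2\pm a)^2$, and then $|f|^{-1/2}=O(1/|f|)$, which is false. Hence $f$ and $B'$ are bounded.

*The limit.* Along a subsequence, $(q,\hat w)$ converges uniformly to a constant in the domain of $B$, and the $F_i$ converge. If cable $i$ is slack in the limit, then $\tau_i=0$ for large $n$. Otherwise $r_i(0)$ is bounded away from zero, as is $r_3(0)$. So (B.4) gives $\int\varphi\,d\tau_j\to s_j\int\varphi\,dt$, with constants $s_j$ that make the limit an equilibrium.

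Finally, $P+\psi$ converges uniformly. For each $\delta>0$ there are times in $(0,\delta)$ at which $K\to0$. By (11), $V$ increases only negligibly afterward. Hence $K\to0$ uniformly on $[\delta,T]$, and $V$ converges there. ∎

## Appendix C. Proof of Lemma 3

When $V$ and $\tilde w$ are small, the state is near the target by (9) and (16), and the saturations are inactive.

*Coordinates.* Put $h_i=l_i-|r_i|\ge0$. Complete $h=(h_1,h_2)$ to a chart $(\zeta,h)$, $\zeta\in\mathbb R^9$, of the manifold $|r_3|=a$, centered at $q_d$. By adding a linear function of $h$ to $\zeta$, make the inertia matrix at $q_d$ block diagonal, with blocks $M_\zeta,M_h$. Let $G=(G_\zeta,G_h)$ be the Jacobian of $(\xi_1,\xi_2)$ at $q_d$.

At $q=q_d$ and $\tilde w=0$ we have $\partial_{h_i}P=\mu_ig>0$. On $h=0$,
$$P(\cdot,0)=U+B+\sum_{i=1}^2\frac{\mu_ig}{2l_i}|r_i-l_i\nu_z|^2, \tag{C.1}$$
whose Hessian $K_0$ at $q_d$ is positive definite. By the implicit function theorem, for small $\tilde w$ the minimizer of $P$ is $(\zeta^\circ(\tilde w),0)$, with $\zeta^\circ$ smooth. With $\tilde\zeta=\zeta-\zeta^\circ$, the function $V$ is comparable to $|\tilde\zeta|^2+|h|+|\dot q|^2$. This gives the bound on $\mathcal N$. Also $\nabla\psi$ is the value of $e_z$ at the minimizer, so the first inequality of (11) gives
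$$dV\le\big[-D+C(|\dot{\hat w}|+\varepsilon)\sqrt V\big]dt. \tag{C.2}$$

*Two linear facts.* First, $G_h$ is injective. The $h$-directions are $M$-orthogonal to the tangent space of $\{h=0\}$. If such a direction has the form $(0,0,v_3,v_4)$, then $(v_3,v_4,v_3,v_4)$ is tangent to $\{h=0\}$. Orthogonality and $M_b>0$ give $v_3=v_4=0$.

Second, the linear system
$$M_\zeta\ddot\zeta+k_dG_\zeta^TG_\zeta\dot\zeta+K_0\zeta=0 \tag{C.3}$$
is exponentially stable. Otherwise it has an undamped mode $(0,0,v_3,v_4)$ tangent to $\{h=0\}$. Tangency makes $v_3,v_4$ horizontal, so $(v_3,v_4,0,0)$ is also tangent. The $M$-product of these two vectors is zero, so the mode equation makes their $K_0$-product zero. By (C.1), that product is $-\sum_i(\mu_ig/l_i)|v_{i+2}|^2$. Hence the mode vanishes.

*The function $W$.* Let $\pi_\zeta,\pi_h$ be the momenta in this chart, and put $\delta=|\tilde w|+\sqrt V$. In Lagrange's equations the bar reaction drops out, and the reaction of cable $i$ appears only in $d\pi_{h_i}$, as $l_i\,d\tau_i$. Therefore
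$$\chi=\big(\tilde\zeta,\ \pi_\zeta+k_dG_\zeta^TG_hh\big)$$
is absolutely continuous. Its second component equals $M_\zeta\dot\zeta+O(\delta\sqrt V)$, because $|h|=O(V)$. Lagrange's equations give
$$\dot\chi=A\chi+O\big(\delta\sqrt V+|\dot{\hat w}|+\varepsilon\big),$$
where $A$ is the Hurwitz matrix of (C.3) in position and momentum variables. Let $Q$ be the positive definite quadratic form whose derivative along $\dot\chi=A\chi$ is $-|\chi|^2$. Then
$$\dot Q\le-|\chi|^2+C\delta V+C(|\dot{\hat w}|+\varepsilon)\sqrt V. \tag{C.4}$$

Since $h_i\,d\tau_i=0$, the product $h\cdot\pi_h$ is also absolutely continuous. From $\partial_{h_i}P\ge c$,
$$\frac d{dt}(h\cdot\pi_h)\le C|\dot q|^2-c|h|+C\delta V+C\varepsilon\sqrt V. \tag{C.5}$$
Injectivity of $G_h$ gives $|\dot q|^2\le C(|\chi|^2+D+\delta V)$. Hence, for small $\delta$,
$$V\le C(|\chi|^2+D+|h|).$$
Set $W=V+Q+\alpha\,h\cdot\pi_h$, with $\alpha>0$ small and fixed. Since $Q=O(V)$ and $h\cdot\pi_h=O(V^{3/2})$, $W$ is comparable to $V$. Adding (C.2), (C.4) and $\alpha$ times (C.5) proves the lemma for small $\delta$. ∎

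## Appendix D. Existence of Motions

We use the penalty method [16]. Start a stage from an admissible state, with $\varepsilon$ and $b$ given by (6) for all later times. Replace each cable constraint by the potential $\frac n4(|r_i|^2-l_i^2)_+^2$, so that $d\tau_i=n(|r_i|^2-l_i^2)_+\,dt$. The result is an ordinary differential equation coupled with the projected equation (5), and it has local solutions.

Inequality (11) holds with the penalty added to the energy and with a constant added to keep it nonnegative. So on bounded time intervals the state, $B$ and the penalty are bounded uniformly in $n$, and the solutions are global. The calculation following (B.1), with $|r_i|\ge l_i$ on the support of $\tau_i$, bounds the variations of $\tau_j$ and $\dot q$ uniformly in $n$.

By the theorems of Arzelà–Ascoli and Helly, along a subsequence $(q,\hat w)$ converges locally uniformly, $\dot q$ converges pointwise, and the $\tau_j$ converge weakly. The limit satisfies (1), (2), (5) and the support conditions. The penalty equals $\frac14(|r_i|^2-l_i^2)_+\,d\tau_i/dt$, so it tends to zero in $L^1_{\rm loc}$. The energy balance thus passes to the limit and gives (3). There is no initial velocity jump, since a nonzero cable impulse applied to an admissible velocity would increase the kinetic energy.

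Stop this motion at the time given by (7), and repeat from the admissible state reached there. Each stage lasts at least $2T$, so the construction covers $[0,\infty)$. ∎
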